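# Worst-case Reconstruction Errors of Constrained Cimmino-type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a correct constraint can make the limit of Cimmino's algorithm worse than the unconstrained limit. We assume exact data and a starting point which satisfies the constraint, and denote by $\kappa$ the squared condition number of the weighted matrix. In the first part of the paper we show that, for a matrix with nontrivial null space, constraining is harmless for all images and all constraining functions if and only if $\kappa=1$. In the second part we determine the worst case for orthogonal projections as $\kappa\to\infty$. An image which the unconstrained algorithm recovers exactly can be reconstructed with the fraction $1-(\pi^2/2+o(1))/\ln\kappa$ of the initial error, but not with more. This already happens for nonnegative matrices, the unit box, equal weights and the starting point zero. In the third part we show that the Constrained Cimmino Extended algorithm with equal weights admits no such bound. Its relative error is unbounded on a family of nonnegative $2\times4$ systems for which extending alone and constraining alone are both exact.

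**Keywords:** Cimmino and Cimmino Extended algorithms, constraining strategies, null space artifacts, algebraic image reconstruction

**2000 MS Classification:** 65F10, 65F22

## 1 Introduction

Algebraic models of tomography with few views lead to systems
$$Ax=b \tag{1}$$
with a nontrivial null space $\mathcal N(A)$. The measurements cannot see the null space component of an image, so it is left to the algorithm. Cimmino's method [3] keeps the component of the starting point $x^0$. If the exact image $x^{ex}$ is known to lie in a closed convex set $K$, one usually maps every iterate back to $K$. This step does change the null space component, and one hopes that it changes it in the right direction.

Constraining strategies were analysed by Koltracht and Lancaster [7], and were combined with the extended Kaczmarz method by Popa [12]. Petra, Popa and Schnörr [11] introduced the *Constrained Cimmino (CC)* and *Constrained Cimmino Extended (CCE)* algorithms, and observed in their experiments the expected improvement of the reconstructions. More general schemes are treated in [2, 10], and the projected Landweber method in [4]. These works establish convergence to some constrained solution. Here we ask:

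*Can this solution be farther from $x^{ex}$ than the unconstrained limit, and if so, by how much?*

The constraint itself cannot be responsible for such a loss. For $b=Ax^{ex}$, the unconstrained limit $\hat x$ is the projection of $x^0$ onto the solution set of (1). The solution in $K$ nearest to $x^0$ is therefore also the one nearest to $\hat x$, and it is at least as close to $x^{ex}$ as $\hat x$ is. However, CC need not find that solution. The usual convergence proof only shows that its final error does not exceed the initial one.

Let $\cos\varphi$ and $r$ be the final errors of Cimmino's algorithm and of CC, each divided by $\|x^0-x^{ex}\|$, for exact data and $x^0\in K$. In Section 2 we characterize the matrices for which $r\le\cos\varphi$ always holds. In Section 3 we bound $r$ for all constraining functions, and prove for orthogonal projections that
$$r\le\exp\Big(-\frac{2\varphi^2}{15+\ln\kappa}\Big),$$
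independently of the dimension and of $K$. In Section 4 we show that the leading term $2\varphi^2/\ln\kappa$ is exact. Section 5 deals with CCE.

We know of no earlier answer to this question. The closest quantitative result is that of Gupta, Balakrishnan and Ramdas [5]: for a convex quadratic in high dimension, the worst-case length of the unconstrained gradient path is of order $\sqrt{\ln\kappa}$. Their bound for projected gradient descent needs a linear rate of the constrained iteration, which $\kappa$ does not control. Al-Ghattas [1] showed that tightening a correct constraint can increase the risk of a least squares estimator. That effect is caused by noise and does not involve an algorithm. The idea of turning a vector through a large angle by many small steps, with little loss of norm, is taken from the counterexamples of Hundal [6] and of Kopecká and Paszkiewicz [8]. Section 4 determines the condition number needed for such a turn.

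Throughout, $\|\cdot\|$ is the Euclidean norm, and $A_i$, $A^j$ are the rows and columns of the $m\times n$ matrix $A$. We suppose that they are nonzero and that $\operatorname{rank}(A)\ge2$. We write $P_{\mathcal N}$ and $P_{\mathcal R}$ for the orthogonal projections onto $\mathcal N(A)$ and $\mathcal R(A^T)$, and $x_{LS}$ for the minimal norm solution of (1).

## 2 Constrained Cimmino algorithm revisited

For weights $\omega_i>0$ with sum $\omega$, put $D=\operatorname{diag}(\sqrt{\omega_i}/\|A_i\|)$ and
$$R=\frac2\omega A^TD^TD,\qquad E=RA=2\sum_{i=1}^m\frac{\omega_i}{\omega}\frac{A_iA_i^T}{\|A_i\|^2},\qquad T=I-E .$$
Let $\mu$ and $L$ be the smallest and the largest nonzero eigenvalue of $E$, and let $\kappa=L/\mu$. Since $E$ has trace $2$ and rank at least $2$, we have $\mu+L\le2$. In particular $\mu\le1$, $L<2$ and $\|T\|\le1$.

By a *constraining function* we mean a nonexpansive map $C:\mathbb R^n\to\mathbb R^n$ which fixes every point of its image $K$. As the fixed point set of $C$, the set $K$ is closed and convex. Strict nonexpansivity will not be needed.

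**Algorithm Constrained Cimmino (CC).** Let $x^0\in K$; for $k=0,1,\dots$ do
$$x^{k+1}=C(Tx^k+Rb). \tag{2}$$

We always suppose that
$$x^{ex}\in K,\qquad b=Ax^{ex},\qquad x^0\ne x^{ex}.$$
Put $e^k=x^k-x^{ex}$ and $K_0=K-x^{ex}$. The convex set $K_0$ contains $0$ and all the $e^k$, and the properties of $C$ give
$$\|e^{k+1}-y\|\le\|Te^k-y\|\qquad\text{for all }y\in K_0. \tag{3}$$
The following lemma collects standard facts.

**Lemma 1** *Let $W_k=\|e^k\|^2-\|Te^k\|^2$. Then $e^k$ converges to some $e^\infty\in\mathcal N(A)$, and*
$$\mu\|P_{\mathcal R}e^k\|^2\le W_k\le\|e^k\|^2-\|e^{k+1}\|^2, \tag{4}$$
$$\langle Ee^k,e^k\rangle\le\frac{W_k}{2-L},\qquad \|e^{k+1}-e^k\|^2\le\frac{L\,W_k}{2-L}. \tag{5}$$

**Proof.** We have $W_k=\langle E(2I-E)e^k,e^k\rangle$. For $t\in[\mu,L]$, the number $t(2-t)$ is at least $\mu$ and at least $(2-L)t$. This gives the first inequality in (4) and in (5). The second ones follow from (3) with $y=0$ and $y=e^k$, using $\|Ee\|^2\le L\langle Ee,e\rangle$.

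By (4), the sequence is bounded and $P_{\mathcal R}e^k\to0$. So it has a cluster point $y\in K_0\cap\mathcal N(A)$. Since $Ty=y$, (3) shows that $\|e^k-y\|$ is nonincreasing. Hence $e^k\to y$. □

Without constraining, $e^k=T^ke^0\to P_{\mathcal N}e^0$. We shall therefore compare the numbers
$$\cos\varphi=\frac{\|P_{\mathcal N}e^0\|}{\|e^0\|},\quad\varphi\in[0,\pi/2],\qquad\text{and}\qquad r=\frac{\|e^\infty\|}{\|e^0\|}.$$
The unconstrained algorithm recovers $x^{ex}$ exactly when $\varphi=\pi/2$.

**Theorem 1** *(i) For every constraining function,*
$$r^2\le\cos^2\varphi+\frac{(\kappa-1)^2}{\kappa^2+3}\sin^2\varphi .$$
*In particular, $r\le\cos\varphi$ if $\kappa=1$.*

*(ii) If $\kappa>1$ and $\mathcal N(A)\neq\{0\}$, there are a half-space $K\ni0$ and an image $x^{ex}\in K$ such that $\cos\varphi=0<r$ for $x^0=0$ and $C$ the orthogonal projection onto $K$.*

**Proof.** (i) Let $t=(L+\mu)/2\le1$, $s=(L-\mu)/2$ and $w=e^{k+1}-(1-t)e^k$. By (3) with $y=(1-t)e^k$,
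$$\|w\|^2\le\|(tI-E)e^k\|^2\le t^2\|P_{\mathcal N}e^k\|^2+s^2\|P_{\mathcal R}e^k\|^2 .$$
The convexity of $\|\cdot\|^2$ and (4) give
$$\|P_{\mathcal N}e^{k+1}\|^2\le(1-t)\|P_{\mathcal N}e^k\|^2+\frac{\|w\|^2}{t}\le\|P_{\mathcal N}e^k\|^2+\gamma W_k,$$
where $\gamma=s^2/(t\mu)=(\kappa-1)^2/(2\kappa+2)$. Summing over $k$, we obtain $r^2\le\cos^2\varphi+\gamma(1-r^2)$, which is the assertion.

(ii) Take $x^{ex}\in\mathcal R(A^T)\setminus\{0\}$ which is not an eigenvector of $T$, and put $e^0=-x^{ex}$. The component $v$ of $Te^0$ orthogonal to $e^0$ is nonzero and lies in $\mathcal R(A^T)$. Choose a unit vector $\nu\in\mathcal N(A)$ and let $K_0=\{e\mid\langle v+\nu,e\rangle\le0\}$. This set contains $0$ and $e^0$.

We have $e^{k+1}=Te^k-c_k(v+\nu)$ with $c_k\ge0$, and $c_0>0$ because $\langle v+\nu,Te^0\rangle=\|v\|^2$. Thus $\langle\nu,e^\infty\rangle=-\sum_kc_k<0$. □

## 3 Logarithmic error bounds

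For large $\kappa$, Theorem 1 (i) only keeps $r$ at a distance of order $1/\kappa$ from $1$. We now replace $\kappa$ by its logarithm. The first result holds for all constraining functions. Its proof uses earlier iterates as comparison points, as in the analysis of subgradient methods in [13].

**Theorem 2** *For every constraining function,*
$$r^2\le1-\frac{(2-L)^2\sin^2\varphi}{17+3\log_2\kappa}.$$

**Proof.** We normalize so that $\|e^0\|=1$. By (3) with $y=e^k$, the Cauchy–Schwarz inequality and (5),
$$\|e^{i+1}-e^k\|^2-\|e^i-e^k\|^2\le2\langle Ee^i,e^k\rangle-W_i\le\frac{2\sqrt{W_iW_k}}{2-L}-W_i\le\frac{W_k}{(2-L)^2}.$$
Hence
$$\|e^{k+j}-e^k\|^2\le\frac{jW_k}{(2-L)^2}\qquad(j\ge0). \tag{6}$$

Let $J=\lceil1/L\rceil$. Split the indices into the blocks $I_0=[0,J)$ and $I_i=[2^{i-1}J,2^iJ)$, $i\ge1$. Let $\delta_i=\sum_{k\in I_i}W_k$, and let $k_i$ minimize $W_k$ on $I_i$. Then $\sum_i\delta_i\le1-r^2$, $|I_i|W_{k_i}\le\delta_i$ and $k_{i+1}-k_i\le3|I_i|$. From (6), and from (5) together with $k_0L<1$, we get
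$$\|e^{k_{i+1}}-e^{k_i}\|\le\frac{\sqrt{3\delta_i}}{2-L},\qquad\|e^{k_0}-e^0\|\le\sqrt{\frac{k_0L\delta_0}{2-L}}\le\frac{\sqrt{2\delta_0}}{2-L}.$$
For $p=1+\lceil\log_2\kappa\rceil$ we have $|I_p|\ge1/\mu$, so $\|P_{\mathcal R}e^{k_p}\|^2\le\delta_p$ by (4). Since $\sin\varphi=\|P_{\mathcal R}e^0\|$, the triangle inequality gives
$$(2-L)\sin\varphi\le(\sqrt2+\sqrt3)\sqrt{\delta_0}+\sum_{i=1}^{p-1}\sqrt{3\delta_i}+2\sqrt{\delta_p}\le\sqrt{(11+3p)(1-r^2)} .$$
Finally, $11+3p\le17+3\log_2\kappa$. □

From now on in this section, $C$ is the orthogonal projection onto $K$. We shall remove the dependence on $L$ and obtain the exact leading constant. The tool is a symmetric function of two consecutive errors, of the kind used for symmetric neural networks in [9]:
$$\Psi(u,v)=\|u\|^2+\|v\|^2-2\langle Tu,v\rangle=\|v-Tu\|^2+\|u\|^2-\|Tu\|^2 .$$
Put $\Psi_k=\Psi(e^k,e^{k+1})$.

**Lemma 2** *If $C$ is the orthogonal projection onto $K$, then*
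$$\mu\|P_{\mathcal R}e^k\|^2\le\Psi_k\le\|e^k\|^2-\|e^{k+1}\|^2\qquad(k\ge0), \tag{7}$$
$$\|e^{k+1}-e^{k-1}\|^2\le\min\{\Psi_{k-1}-\Psi_k,\ 4L\Psi_{k-1}\}\qquad(k\ge1). \tag{8}$$

**Proof.** Clearly $\Psi_k\ge W_k$, which gives the first inequality in (7). As $e^{k+1}$ is the projection of $Te^k$ onto $K_0$,
$$\Psi(e^k,y)\ge\Psi_k+\|y-e^{k+1}\|^2\qquad\text{for all }y\in K_0 .$$
Taking $y=0$ completes the proof of (7). Taking $y=e^{k-1}$ and using the symmetry of $\Psi$ gives the first bound in (8).

If $L\ge1$, the second bound follows from the first. If $L<1$, the nonexpansivity of the iteration and (5) give
$$\|e^{k+1}-e^k\|^2\le\|e^k-e^{k-1}\|^2\le L\Psi_{k-1},$$
and the triangle inequality applies. □

**Theorem 3** *If $C$ is the orthogonal projection onto $K$, then*
$$r\le\exp\Big(-\frac{2\varphi^2}{15+\ln\kappa}\Big). \tag{9}$$

**Proof.** We may suppose that $\|e^0\|=1$, $r>0$ and $\varphi>0$. Put
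$$\Lambda=-\ln r,\qquad M=15+\ln\kappa,\qquad c=2\varphi/M,\qquad\lambda_k=\ln\big(\|e^k\|^2/\|e^{k+1}\|^2\big).$$
Then $\sum_k\lambda_k=2\Lambda$, and (7) gives
$$\Psi_k\le\Psi_k/\|e^k\|^2\le1-\exp(-\lambda_k)\le\lambda_k. \tag{10}$$
Suppose that (9) fails. Then $2\Lambda<4\varphi^2/M\le\pi^2/15<0.66$.

First we estimate how fast the error turns towards $\mathcal N(A)$. The map $\Pi(e)=(\|P_{\mathcal N}e\|,\|P_{\mathcal R}e\|)\in\mathbb R^2$ preserves norms and is nonexpansive. Moreover $\|\Pi(u)-\Pi(v)\|^2\le\Psi(u,v)$, because $\langle Tu,v\rangle\le\langle\Pi(u),\Pi(v)\rangle$. Let $\theta_k\in[0,\pi/2]$ be the polar angle of $\Pi(e^k)$. Then $\theta_0=\varphi>c$, $\theta_k\to0$, and
$$\|e^k\|\sin|\theta_k-\theta_j|\le\|\Pi(e^k)-\Pi(e^j)\|. \tag{11}$$
Let $N\ge1$ be the first index with $\theta_N\le c$. By (7),
$$\Psi_k\ge\mu r^2\sin^2c\ge4\mu r^2c^2/\pi^2\qquad(k<N). \tag{12}$$
For $1\le k\le N$ define $q_k=\|e^{k+1}-e^{k-1}\|^2/\Psi_{k-1}$. By (8),
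$$q_k\le\min\{1-\Psi_k/\Psi_{k-1},\ 4L\}. \tag{13}$$

If $\theta\in[0,\pi/2]$, $q\in[0,1]$ and $\sin^2\theta\le q(1-\exp(-\lambda))$, then the concavity of the logarithm yields
$$\theta^2\le-\ln\cos^2\theta\le-\ln\big(1-q+q\exp(-\lambda)\big)\le q\lambda .$$
Applying this to (10) and (11), we obtain
$$|\theta_k-\theta_{k+1}|\le\sqrt{\lambda_k},\qquad|\theta_{k-1}-\theta_{k+1}|\le\sqrt{q_k\lambda_{k-1}} .$$
Now $2(\theta_0-\theta_N)=(\theta_0-\theta_1)+\sum_{k=1}^N(\theta_{k-1}-\theta_{k+1})+(\theta_{N+1}-\theta_N)$, and $q_1\le1$. Therefore
$$4c(\varphi-c)\le4c\sqrt{\lambda_0}+\sum_{k=2}^N2c\sqrt{q_k\lambda_{k-1}}+2c\sqrt{\lambda_N}. \tag{14}$$

The first and last terms in (14) are at most $\lambda_0+4c^2$ and $\lambda_N+c^2$. The $k$-th term of the sum is at most $\lambda_{k-1}+c^2q_k$. If $\Psi_{k-1}\ge16Lc^2$, it is even at most $\lambda_{k-1}$, since then $\lambda_{k-1}\ge4c^2q_k$ by (10) and (13).

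As $\Psi_k$ is nonincreasing, the remaining indices form a final segment $k_*\le k\le N$. If it is nonempty, we use $q_N\le1$, $q_k\le\ln(\Psi_{k-1}/\Psi_k)$ for $k<N$, and (12), to get
$$\sum_{k=k_*}^Nq_k\le1+\ln\frac{16Lc^2}{\Psi_{N-1}}\le1+\ln(4\pi^2\kappa)+2\Lambda<5.34+\ln\kappa .$$
In either case (14) gives
$$4c\varphi\le2\Lambda+c^2(14.34+\ln\kappa)<\frac{4\varphi^2}M+c^2M=4c\varphi,$$
a contradiction. □

**Remark 1** *The proofs above use $b$ only through the equation $Rb=Ex^{ex}$. For inconsistent data, Theorems 1 (i), 2 and 3 therefore hold with $x^{ex}$ replaced by any solution in $K$ of the weighted normal equations, if there is one.*

## 4 Worst-case images

We now show that (9) is asymptotically exact for the constraint, weights and starting point used in the experiments of [11].

**Theorem 4** *Let $\tau\in(0,\pi/2]$. There is a constant $c_\tau$ such that for every sufficiently large $\kappa_0$ one can find a matrix $A$ with nonnegative entries and an image $x^{ex}\in[0,1]^n$ with the following properties. For $\omega_i=1$ and $x^0=0$ we have $\kappa\le\kappa_0$ and $\varphi\ge\tau$. If $C$ is the orthogonal projection onto $[0,1]^n$ or onto $\mathbb R^n_+$, then*
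$$r\ge\exp\Big(-\frac{2\tau^2}{\ln\kappa_0}-c_\tau\frac{\ln\ln\kappa_0}{(\ln\kappa_0)^2}\Big).$$

We first construct a gradient iteration in the plane which turns its iterates while hardly shortening them. Let
$$u(\theta)=(-\cos\theta,\sin\theta),\qquad g(\theta)=(\sin\theta,\cos\theta),$$
so that $\langle g(\sigma),u(\theta)\rangle=-\sin(\sigma-\theta)$. For $a\ge3$ and an integer $\ell\ge2$ put
$$\sigma_0=\tau,\quad w_0=\frac{\exp(-2a\tau)}{2a^4},\qquad\sigma_i=\frac{i\tau}\ell,\quad w_i=\frac{\tau\exp(-2a\sigma_i)}{\ell a^3}\quad(1\le i\le\ell).$$
Comparison with an integral shows that $\sum_{i=0}^\ell w_i\le a^{-4}$. With $g_i=g(\sigma_i)$, define
$$\Phi(z)=\tfrac12w_0\langle g_0,z\rangle^2+\tfrac12\sum_{i=1}^\ell w_i\min\{\langle g_i,z\rangle,0\}^2 .$$

**Lemma 3** *For every $a\ge3$ there is an $\ell$ such that, for every $h\in(0,1]$, the iterates*
$$z^0=u(0),\qquad z^{k+1}=z^k-h\nabla\Phi(z^k)$$
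*have the form $z^k=\varrho_ku(\theta_k)$, where*
$$0\le\theta_k\le\tau,\qquad\exp\Big(-\frac\tau{a-1}\Big)\le\varrho_k\le1,\qquad\sum_k\|z^{k+1}-z^k\|\le3 .$$

**Proof.** For $\theta\in[0,\tau]$ we have $\nabla\Phi(\varrho u(\theta))=\varrho\big(f(\theta)u(\theta)-s(\theta)g(\theta)\big)$, where
$$f(\theta)=\sum_{\sigma_i>\theta}w_i\sin^2(\sigma_i-\theta),\qquad s(\theta)=\sum_{\sigma_i>\theta}w_i\sin(\sigma_i-\theta)\cos(\sigma_i-\theta),$$
and the sums include $i=0$. We claim that, for large $\ell$,
$$s\ge(a-1)f\qquad\text{on }[0,\tau]. \tag{15}$$

Put $\beta=\tau-\theta$. If $\beta\le\arctan(1/a)$, then (15) holds term by term. For the other $\theta$, the function $f$ has the positive lower bound $w_0/(1+a^2)$, which does not depend on $\ell$.

Let $H(\psi)=\sin\psi\cos\psi-a\sin^2\psi$. Then $\exp(-2a\psi)H(\psi)$ is the derivative of $\frac12\exp(-2a\psi)\sin^2\psi$. As $\ell\to\infty$, the function $s-af$ converges uniformly to
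$$a^{-3}\int_\theta^\tau\exp(-2a\sigma)H(\sigma-\theta)\,d\sigma+w_0H(\beta)=aw_0\sin^2\beta+w_0H(\beta)=w_0\sin\beta\cos\beta\ge0 .$$
This proves (15).

Now suppose that $z^k=\varrho_ku(\theta_k)$ with $\theta_k\in[0,\tau]$, and evaluate $f$ and $s$ at $\theta_k$. Then $z^{k+1}=\varrho_{k+1}u(\theta_k+d_k)$, with
$$\tan d_k=\frac{hs}{1-hf},\qquad\varrho_{k+1}=\varrho_k\frac{1-hf}{\cos d_k}=\varrho_k\sqrt{(1-hf)^2+h^2s^2}.$$
From $f\le a^{-4}$ and $0\le s\le a^{-4}\sin(\tau-\theta_k)$ we get $0\le d_k\le\min\{1,\tau-\theta_k\}$. From $s^2\le a^{-4}f$ we get $\varrho_{k+1}\le\varrho_k$. Using (15), the inequality $\tan d\le d+d^2$ on $[0,1]$, and $a\ge3$, we find
$$\ln\frac{\varrho_k}{\varrho_{k+1}}\le\frac{hf}{1-hf}-\frac{d_k^2}2\le\frac{\tan d_k}{a-1}-\frac{d_k^2}2\le\frac{d_k}{a-1}.$$
It remains to sum these inequalities and the inequalities $\|z^{k+1}-z^k\|\le\varrho_k-\varrho_{k+1}+d_k$, noting that $\sum_kd_k\le\tau\le\pi/2$. □

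**Proof of Theorem 4.** We produce each one-sided term of $\Phi$ by two measurements and two additional pixels. Define $\varepsilon_i>0$ by
$$w_0=\frac{\varepsilon_0^2}{2+\varepsilon_0^2},\qquad w_i=\frac{\varepsilon_i^2}{3+\varepsilon_i^2}\quad(i\ge1).$$
Then $2w_i\le\varepsilon_i^2\le4w_i$, and $\varepsilon:=(\sum_{i=0}^\ell\varepsilon_i^2)^{1/2}\le2a^{-2}<1$.

Write the vectors of $\mathbb R^n$, $n=2\ell+3$, as $(z,p,q)$, with $z\in\mathbb R^2$, $p=(p_0,\dots,p_\ell)$ and $q=(q_1,\dots,q_\ell)$. The $m=2\ell+2$ rows of $A$ are the linear forms
$$p_i+\varepsilon_i\langle g_i,z\rangle\quad(0\le i\le\ell),\qquad p_0,\qquad p_i+q_i\quad(1\le i\le\ell).$$
All their coefficients are nonnegative. For unit weights we have $Te=e-h\nabla Q(e)$, where $h=2/m$ and
$$Q(e)=\frac12\|DAe\|^2=\frac12\sum_{i=0}^\ell\frac{(p_i+\varepsilon_i\langle g_i,z\rangle)^2}{1+\varepsilon_i^2}+\frac12p_0^2+\frac14\sum_{i=1}^\ell(p_i+q_i)^2 .$$

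*The image.* The null space of $A$ is spanned by the vector $\nu$ with $z=u(\tau)$, $p_0=0$ and $q_i=-p_i=\varepsilon_i\sin(\tau-\sigma_i)$. Let $x^{ex}$ have the components $z=(1,\eta)$, $p_i=\varepsilon_i$ and $q=0$, where
$$\eta=\sum_{i=1}^\ell\varepsilon_i^2\,\frac{\sin(\tau-\sigma_i)}{\sin\tau}\in[0,\varepsilon^2].$$
Then $\langle x^{ex},\nu\rangle=-\cos\tau$ and $\|x^{ex}\|,\|\nu\|\ge1$. Hence $\varphi\ge\tau$ for $x^0=0$.

We work with $K=[0,2]^n$ or $K=\mathbb R^n_+$. Dividing $x^{ex}$ and $K$ by $2$ at the end changes neither $r$ nor $\varphi$.

*The iterates.* For $z\in\mathbb R^2$ put $t_i=\langle g_i,z\rangle$. Define $Y(z)=(z,p(z),q(z))$ by $p_0=-\varepsilon_0t_0/(2+\varepsilon_0^2)$ and, for $i\ge1$,
$$(p_i,q_i)=\begin{cases}(-\varepsilon_it_i,\ \varepsilon_it_i),&t_i\ge0,\\ \big(-2\varepsilon_it_i/(3+\varepsilon_i^2),\ 0\big),&t_i<0.\end{cases}$$
Substitution shows that at the point $Y(z)$,
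$$\nabla_zQ=\nabla\Phi(z),\qquad\nabla_pQ=0,\qquad\partial_{q_i}Q\ge0,\qquad q_i\,\partial_{q_i}Q=0. \tag{16}$$
The functions $p_i(z)$ and $q_i(z)$ are $\varepsilon_i$-Lipschitz and vanish at $0$, and $q_i(z)\ge0$. For the sequence of Lemma 3 it follows that $x^{ex}+Y(z^k)\in[0,2]^n$.

Let $S(e)$ be the projection of $Te$ onto $K_0$, so that $e^{k+1}=S(e^k)$. This projection acts coordinatewise, and (16) gives
$$S(Y(z^k))=(z^{k+1},p(z^k),q(z^k)).$$
Therefore
$$\|S(Y(z^k))-Y(z^{k+1})\|\le\sqrt2\,\varepsilon\,\|z^{k+1}-z^k\| .$$
Also $\|e^0-Y(z^0)\|\le\eta+\varepsilon+\sqrt2\,\varepsilon\le4\varepsilon$. Since $S$ is nonexpansive, Lemma 3 yields $\|e^k-Y(z^k)\|\le(4+3\sqrt2)\varepsilon\le9\varepsilon$ for all $k$. With $\|Y(z^k)\|\ge\varrho_k$ and $\|e^0\|\le1+2\varepsilon$, we obtain
$$r\ge\frac{\exp(-\tau/(a-1))-9\varepsilon}{1+2\varepsilon}=\exp\Big(-\frac\tau a+O(a^{-2})\Big)\qquad(a\to\infty). \tag{17}$$

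*The condition number.* From the formula for $Q$ we get $\|DAe\|^2\le3\|e\|^2$. For a lower bound, subtract a multiple of $\nu$ from $e$ to obtain $e'=(z,p,q)$ with $z$ parallel to $g_0$. Let $B=\|Ae'\|=\|Ae\|$. The two rows containing $p_0$ give $\|z\|\le2B/\varepsilon_0$. The rows of the first and of the third kind then give
$$\|p\|\le B+\varepsilon\|z\|\le3B/\varepsilon_0,\qquad\|q\|\le B+\|p\|\le4B/\varepsilon_0 .$$
All rows have norm at most $\sqrt2$, so $B^2\le2\|DAe\|^2$. Hence $\|P_{\mathcal R}e\|^2\le\|e'\|^2\le58\,\varepsilon_0^{-2}\|DAe\|^2$, and
$$\kappa\le174\,\varepsilon_0^{-2}\le174\,a^4\exp(2a\tau).$$

Choose $a$ so that the right-hand side equals $\kappa_0$. Then $2a\tau=\ln\kappa_0-O(\ln\ln\kappa_0)$, and (17) completes the proof. □

Theorems 3 and 4 together give the answer to our question.

**Corollary 1** *Let $r^*(\kappa_0,\tau)$ be the supremum of $r$ over all problems with $\kappa\le\kappa_0$ and $\varphi\ge\tau$ in which $C$ is an orthogonal projection. For fixed $\tau\in(0,\pi/2]$ and $\kappa_0\to\infty$,*
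$$r^*(\kappa_0,\tau)=1-\frac{2\tau^2}{\ln\kappa_0}+O\Big(\frac{\ln\ln\kappa_0}{(\ln\kappa_0)^2}\Big).$$
*The same formula holds if we admit only nonnegative matrices, unit weights, $x^0=0$ and $K=[0,1]^n$.*

**Remark 2** *For $\tau=\pi/2$, the image in Theorem 4 consists of one particle on a faint background, and Cimmino's algorithm recovers it exactly. The final error of CC is a multiple of $\nu$, which is concentrated at the second pixel. Thus the nonnegativity constraint creates a ghost particle, whose intensity relative to the true one tends to $1$ as $\kappa_0\to\infty$.*

## 5 Constrained Cimmino Extended algorithm

For column weights $\alpha_j>0$ with sum $\alpha$, Cimmino's operator for the system $A^Ty=0$ is
$$\mathfrak T=I-2\sum_{j=1}^n\frac{\alpha_j}\alpha\frac{A^j(A^j)^T}{\|A^j\|^2}.$$
(We read the factor $2/\omega$ printed in [11, (39)] as $2/\alpha$.)

**Algorithm Constrained Cimmino Extended (CCE).** Let $x^0\in K$, $y^0=b$; for $k=0,1,\dots$ do
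$$y^{k+1}=\mathfrak Ty^k,\qquad b^{k+1}=b-y^{k+1},\qquad x^{k+1}=C(Tx^k+Rb^{k+1}).$$

For $C=I$ this is the Cimmino Extended (CE) algorithm, whose limit is $P_{\mathcal N}x^0+x_{LS}$ by [11, Th. 3]. So the intermediate right-hand sides $b^k$ leave no trace in the limit of CE. We now show that a constraint can turn them into a permanent error.

**Theorem 5** *For $G\ge4$ let*
$$A=\begin{pmatrix}8G^3&0&0&1/8\\0&G&1&1/8\end{pmatrix},\qquad x^{ex}=\frac{A_1}{8G^4}+\frac{A_2}{2\|A_2\|^2},\qquad b=Ax^{ex}.$$
*Let all the weights $\omega_i$, $\alpha_j$ equal $1$, let $x^0=0$, and let $C$ be the orthogonal projection onto $[0,1]^4$. Then $x^{ex}\in[0,1]^4$, $\kappa<1.001$, $\|\mathfrak T\|=8^{-1/2}$, and the following hold.*

*(i) Cimmino's algorithm, CE and CC converge to $x^{ex}$.*

*(ii) The iterates of CCE satisfy $\|x^k-x^{ex}\|\ge\frac G{10}\|x^{ex}\|$ for all $k\ge1$.*

**Proof.** (i) Let $a_i=A_i/\|A_i\|$ and $\gamma=\langle a_1,a_2\rangle\in(0,1/(512G^4))$. The nonzero eigenvalues of $E=a_1a_1^T+a_2a_2^T$ are $1\pm\gamma$, which gives the bound for $\kappa$.

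We have $x^{ex}=c_1a_1+c_2a_2$ with $c_i>0$ and $c_1+c_2\le2/G$. Thus $x^{ex}$ lies in the box, $\|x^{ex}\|\le2/G$ and $x^{ex}=x_{LS}$. So Cimmino's algorithm and CE converge to $x^{ex}$.

Since $Ta_1=-\gamma a_2$ and $Ta_2=-\gamma a_1$, the iterates of Cimmino's algorithm are $(1-\gamma^k)x^{ex}$ for even $k$ and $x^{ex}+\gamma^k(c_1a_2+c_2a_1)$ for odd $k$. They are nonnegative and have norm at most $4/G\le1$. Hence they are also the iterates of CC.

(ii) A direct computation gives
$$\mathfrak T=\frac14\begin{pmatrix}1&-1\\-1&-1\end{pmatrix},\qquad\mathfrak T^2=\frac18I,\qquad b_1\ge8G^2,\qquad b_2\ge\frac12 .$$
The second component of $\mathfrak T^kb$ is $8^{-j}b_2$ for $k=2j$, and $-8^{-j}(b_1+b_2)/4$ for $k=2j+1$. Therefore
$$b_2^k\ge7/16\quad(k\ge1),\qquad b_2^1\ge2G^2\ge\|A_2\|^2. \tag{18}$$

Pixels $2$ and $3$ occur only in the second row. One step of CCE adds to $(x_2,x_3)$ the vector
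$$\frac{b_2^{k+1}-Gx_2-x_3-x_4/8}{\|A_2\|^2}\,(G,1) \tag{19}$$
and projects the result onto $[0,1]^2$. By (18), $(x_2^1,x_3^1)=(1,1)$. This point belongs to
$$\Omega=\{(s,t)\mid Gt-s\ge G/4,\ \ Gs+t\ge1/4\}.$$
Every point of $\Omega$ has $t\ge1/4$, as we see by adding $G$ times the first inequality to the second. We show that both operations preserve $\Omega$.

Adding (19) does not change $Gx_3-x_2$. It replaces $Gx_2+x_3$ by a convex combination of this number and $b_2^{k+1}-x_4/8\ge5/16$. So the new point $(s,t)$ lies in $\Omega$.

If $s\le0$, its projection $(0,\min\{t,1\})$ lies in $\Omega$. If $s>0$, its projection $(s',t')=(\min\{s,1\},\min\{t,1\})$ satisfies
$$Gs'+t'\ge1/4,\qquad Gt'-s'\ge\min\{Gt-s,\ G-1\}\ge G/4 .$$
Consequently $x_3^k\ge1/4$ for all $k\ge1$. As $x_3^{ex}\le1/32$, we get $\|x^k-x^{ex}\|\ge1/5\ge\frac G{10}\|x^{ex}\|$. □

The example exploits the different scalings of the row iteration and the column iteration. The next result shows what happens when they agree.

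**Proposition 1** *Let $\omega_i=\|A_i\|^2$ and $\alpha_j=\|A^j\|^2$, and suppose that $L\le4/3$. For every constraining function, the iterates of CCE with $b=Ax^{ex}$, $x^{ex}\in K$, satisfy*
$$\|x^k-x^{ex}\|^2\le\|x^0-x^{ex}\|^2+\tfrac14\|x_{LS}\|^2 .$$
*For $x^0=0$, the relative error is thus at most $\sqrt5/2$.*

**Proof.** For these weights $\mathfrak TA=AT$. Hence $Ry^{k}=ET^{k}x_{LS}$, and the errors $e^k=x^k-x^{ex}$ satisfy
$$\|e^{k+1}\|\le\|Te^k-ET^{k+1}x_{LS}\| .$$
Use an orthonormal eigenbasis of $T$ in $\mathcal R(A^T)$. Denote the eigenvalues by $t_i\in[-1/3,1)$ and the coordinates of $x_{LS}$ by $\xi_i$. The inequality $(tx-v)^2\le x^2+v^2/(1-t^2)$, valid for $|t|<1$, gives
$$\|e^{k+1}\|^2\le\|e^k\|^2+\sum_i\frac{(1-t_i)^2\,t_i^{2k+2}}{1-t_i^2}\,\xi_i^2 .$$
Summed over $k\ge0$, the last terms amount to $\sum_it_i^2\xi_i^2/(1+t_i)^2\le\frac14\|x_{LS}\|^2$. The last assertion follows from $\|x_{LS}\|\le\|x^{ex}\|$. □

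## 6 Conclusions

Even with exact data, a correct constraint can turn a perfect Cimmino reconstruction into one which is almost as far from the true image as the starting point. For orthogonal projections we determined the worst case to leading order, and found that it depends on the condition number through its logarithm. With equal weights, the combination of extending and constraining can amplify the initial error by an arbitrary factor, although both underlying iterations are well conditioned.

Our matrices are constructed examples and do not come from a scanning geometry. They also rely on the constrained solution not being unique, so they do not conflict with the improvements observed in [11]. We have not determined the second-order term in Corollary 1, nor the best constant in Theorem 2 for constraining functions other than orthogonal projections.
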